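# THE PRICE OF A LOCAL LINK IN LATENT DISTANCE DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When noisy pairwise observations are informative only up to a range $h$, long latent distances must be assembled from short ones. If short distances can be denoised to accuracy $r$, shortest-path chaining guarantees error $r/h$. We ask whether this loss is necessary. For geodesic spaces of diameter of order one whose radius-$t$ balls have mass at least of order $t^\alpha$, the minimax uniform error is

$$r+(r/h)^{(\alpha+2)/(\alpha+1)},$$

up to a logarithmic factor in the second term. Thus the range can shrink polynomially with the sample size at no cost in rate. The same rate holds, up to dilation, when the link is unknown and merely bi-Lipschitz. If geodesics are replaced by chains with steps of order $h$, the rate becomes $r/h$, and we determine the whole interpolation. The upper bound averages over tubes whose individual balls are too small to be certified. The lower bound uses two parallel lanes that the observations cannot follow. The results are information-theoretic.

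## 1 INTRODUCTION

Many measurements of proximity saturate. A sensor has a maximal range, and a similarity score treats all sufficiently different objects alike. Such data describe the small-scale geometry of a latent space directly, and its large-scale geometry only through paths.

Anonymous (2026) and Huang et al. (2026b) solve the small-scale problem under very weak assumptions. If every ball of radius $t$ has mass at least of order $t^\alpha$, they recover short distances among $n$ points with error $r\approx n^{-1/(\alpha+2)}$. The second paper also proves that this scale is optimal. Both treat the informative range $h$ as a constant. To reach long distances, Anonymous (2026, Lemma J.6) computes shortest paths through the local estimates. A path has about $1/h$ hops, so the guarantee is $r/h$.

This bound looks hard to improve. The local error is already optimal, and errors need not cancel along a shortest path, because the minimization seeks out underestimated edges.

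**Central question.** Must the local denoising error be paid once per hop?

**Contributions.** The answer depends on how finely paths can be subdivided.

1. **In a geodesic space the local error is paid only at the endpoints.** Each hop costs $\rho\approx(nh)^{-1/(\alpha+1)}$, which is smaller than $r$ whenever $h\gg r$. The total error remains $O(r)$ down to $h\approx n^{-1/(\alpha+2)^2}$.
2. **The link need not be known or smooth.** On geodesic spaces the same rate holds, up to a global dilation, for an unknown bi-Lipschitz link.
3. **The remaining accumulation is necessary.** Up to logarithms, no estimator improves on $r+\rho/h$, even on finite metric graphs with a known link.
4. **Coarse chains are strictly harder than geodesics.** We find the rate for every chain step $\tau$. At $\tau\asymp h$, the chaining bound $r/h$ is optimal up to logarithms.

**Why this is not a sharper analysis of chaining.** Chaining needs only one intermediate point per hop. By the fourth contribution, that information cannot yield the improvement. Our argument uses the sample points along the entire length of a geodesic.

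**Paper organization.** Section 2 sets up the model and the two relevant scales. Section 3 states the results, and Section 4 defines the estimator. Sections 5–6 cover earlier work and open questions. The appendix contains all proofs.

## 2 PROBLEM FORMULATION AND TUBE PRINCIPLE

### 2.1 Observation model and assumptions

Let $(\mathcal M,d,\mu)$ be a compact metric probability space of diameter $\Delta\ge h$. Its closed balls satisfy $\mu(B(x,t))\ge\phi(t)$ for $0<t\le h$. Draw $X_1,\dots,X_n$ independently from $\mu$, where $n\ge4$, and abbreviate $d(u,v)=d(X_u,X_v)$. For each unordered pair we observe

$$Z_{uv}=B_{uv}\widetilde Z_{uv},\qquad \mathbb E[\widetilde Z_{uv}\mid X]=p(d(u,v)).$$

Given $X$, all the variables $B_{uv}$ and $\widetilde Z_{uv}$ are independent, $B_{uv}\sim\mathrm{Bernoulli}(s)$, and $\widetilde Z_{uv}-p(d(u,v))$ is 1-subgaussian.

The link $p:[0,\infty)\to[-1,1]$ is non-increasing. Put $g=p(0)-p$. We call $p$ *admissible* if

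$$\ell|t-t'|\le|p(t)-p(t')|\le\kappa\ell|t-t'|\quad(t,t'\le h),\qquad g(t+h)\le3\kappa\, g(t)\quad(t\ge h/2).\tag{1}$$

In particular, $\ell h\le2$. The second condition serves only to make constants uniform in $h$. It holds if $p$ is globally $\kappa\ell$-Lipschitz, and it holds for every fixed locally bi-Lipschitz link once $\kappa$ is enlarged. The parameters $s,\ell,h$ may depend on $n$.

### 2.2 Geometric scope

Long distances are identifiable only if they are sums of short ones. We keep track of how short the summands can be.

**Definition 2.1 (Chain step).** For $\tau>0$, a space is *$\tau$-geodesic* if any two points $x,y$ are joined by a finite chain whose steps are at most $\tau$ and sum to $d(x,y)$. It is *$0$-geodesic* if it is geodesic.

For $\tau>0$ this is the chain property of Anonymous (2026, Definition J.5) with zero excess length.

### 2.3 Ball scale and tube scale

The following count motivates the results. Selecting two sets of $w$ vertices costs about $w\log n$ in entropy, and the sets span $w^2$ pairs. Their average therefore resolves a distance change $t$ once $s\ell^2wt^2\gtrsim\log n$.

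A ball of radius $r$ supplies $w\approx n\phi(r)$ vertices. Along a path segment of length $h$ there are about $h/\max\{\rho,\tau\}$ disjoint balls of radius $\rho$. Their union, which we call a *tube*, is a larger averaging set. Its bias is still only $O(\rho)$, because two of its points have distance within $2\rho$ of the difference of their positions along the path. This leads to the two conditions

$$s\ell^2n\,\phi(r/4)\,r^2\ge C\log n,\qquad s\ell^2n\,\phi(\rho/4)\,\rho^2\,\frac{h}{\max\{\rho,\tau\}}\ge C\log n.\tag{2}$$

## 3 GUARANTEES AND LIMITS

### 3.1 Upper bound

**Theorem 3.1 (Tube denoising).** *There are $c,C>0$, depending only on $\kappa$, with the following property. Suppose that $\mathcal M$ is $\tau$-geodesic, $\tau\le ch$, $0<\rho\le r\le ch$, and (1)–(2) hold.*

1. *If $p$ is known, there is an estimator such that, with probability at least $1-1/n$,*
$$|\widehat d(v,w)-d(v,w)|\le C\Big(r+\rho\,\frac{d(v,w)}h\Big)\qquad\text{for all }v,w.$$
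2. *If $\tau=0$, there is an estimator that does not use $p$ and satisfies the same bound with $\Delta\widehat d$ in place of $\widehat d$.*

Both estimators use $s,\ell,\kappa,h,\tau,r,\rho$. No doubling, curvature, or upper mass bound is assumed.

### 3.2 Information-theoretic limitation

Fix $\alpha\ge1$. Let $\mathfrak M(\alpha,\tau)$ consist of the compact $\tau$-geodesic probability spaces with diameter in $[1/2,2]$ and $\mu(B(x,t))\ge4^{-\alpha-2}t^\alpha$ for $t\le1$. Define

$$\lambda=\frac{s\ell^2n}{\log n},\qquad r_n=\lambda^{-\frac1{\alpha+2}},\qquad \rho_n=r_n\max\Big\{\Big(\frac{r_n}h\Big)^{\frac1{\alpha+1}},\Big(\frac\tau h\Big)^{\frac1{\alpha+2}}\Big\}.$$

Equivalently, $\lambda h\rho_n^{\alpha+2}=\max\{\rho_n,\tau\}$. Large constant multiples of $r_n$ and $\rho_n$ satisfy (2). When $r_n/h$ and $\tau/h$ are small, Theorem 3.1 therefore gives uniform error $O(r_n+\rho_n/h)$ on this class.

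For a lower bound, the observations must actually be noisy and local. Let $Q_t$ be the law of $Z_{uv}$ at distance $t$, and write $\mathrm{Hel}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Assume, for a constant $\beta$, that

$$\begin{aligned}Q_t&=Q_{2h}&&(t\ge2h),\\ \mathrm{Hel}^2(Q_t,Q_{t'})&\le\beta s\ell^2(t-t')^2&&(t,t'\ge0),\\ D_{\rm KL}(Q_t\|Q_{t'})&\le\beta s\ell^2(t-t')^2&&(t,t'\le h).\end{aligned}\tag{3}$$

Conditions (1) and (3) hold with absolute constants $\kappa,\beta$ in both of the following examples:

- $p(t)=\frac12-\frac14\min\{t,h\}$, with Bernoulli observations or standard Gaussian noise, and $\ell=1/4$;
- $p(t)=\frac12(1-t/2h)_+^2$, with Bernoulli observations, and $\ell=1/(4h)$.

**Theorem 3.2 (Lower bound).** *There are $c,n_0>0$, depending only on $\alpha,\beta$, with the following property. Assume (1), (3), $n\ge n_0$, $h\le1/2$, and $r_n,\tau\le ch$. For every estimator, even one that knows the laws $Q_t$, there is a space in $\mathfrak M(\alpha,\tau)$ on which, with probability at least $1/3$,*

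$$\inf_{a>0}\max_{v,w}|a\widehat d(v,w)-d(v,w)|\ge c\Big(r_n+\frac{\rho_n}{h\log^{3/2}n}\Big).$$

### 3.3 Interpreting the rate

**Table 1:** Minimax uniform error. Chaining local estimates of accuracy $r_n$ guarantees $r_n/h$ in every row.

| Geometry and range | Minimax error | Gap between our bounds |
|---|---|---|
| Geodesic, $h\ge r_n^{1/(\alpha+2)}$ | $r_n$ | constant |
| Geodesic, $Cr_n\le h\le r_n^{1/(\alpha+2)}$ | $(r_n/h)^{(\alpha+2)/(\alpha+1)}$ | $\log^{3/2}n$ |
| Chain step $\tau=ch$ | $r_n/h$ | $\log^{3/2}n$ |

**A saturating link.** Take $\alpha=2$, constant $s$ and $\ell$, and $h=n^{-1/16}$. Ignoring logarithms, chaining guarantees $n^{-3/16}$. The optimal error is $n^{-1/4}$, the same as for a link that is informative at every distance.

**Sparse geometric graphs.** Take the second link above, with $s=1$, and put $G=nh^\alpha/\log n$. Once $G$ exceeds a constant, the error on a geodesic space is

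$$O\big(hG^{-1/(\alpha+2)}+G^{-1/(\alpha+1)}d(v,w)\big).\tag{4}$$

The relative accuracy for long distances thus has a better exponent than that for distances of order $h$.

## 4 CONSTRUCTION AND PROOF LOGIC

### 4.1 Configurations and block discrepancy

Set

$$h_0=\frac h{64\kappa^4},\quad \sigma=\max\{\tau,3\rho\},\quad J=\Big\lfloor\frac{h_0}{10\sigma}\Big\rfloor,\quad m=\Big\lceil\frac{100\log n}{s\ell^2r^2}\Big\rceil,\quad k=\Big\lceil\frac{100\log n}{s\ell^2\rho^2J}\Big\rceil.$$

A *configuration* on a vertex set $V$ consists of a compact $\tau$-geodesic space of diameter at least $h$, points of that space indexed by $V$, and an admissible link. We require every $r$-ball to contain at least $4m$ vertices and every $\rho$-ball to contain at least $2k$. The *link matrix* of a configuration is the link applied to its distance matrix.

For a symmetric matrix $A$, define the seminorm

$$\|A\|_{K,b}=\max\frac1{(Kb)^2}\sum_{i,i'=1}^K\Big|\sum_{u\in S_i,\,v\in T_{i'}}A_{uv}\Big|.$$

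The maximum is over pairwise disjoint sets $S_1,\dots,S_K,T_1,\dots,T_K\subseteq V$, each of size at most $b$. We use $\|\cdot\|_{1,m}$ for balls and $\|\cdot\|_{2J,k}$ for tubes.

### 4.2 The estimator

To estimate $d(v,w)$ for $v\ne w$, put $V=[n]\setminus\{v,w\}$.

1. **Fit.** Using only observations inside $V$, choose a configuration, with metric $d'$ and link matrix $P'$, such that
$$\|Z/s-P'\|_{1,m}\le2\ell r,\qquad\|Z/s-P'\|_{2J,k}\le2\ell\rho.\tag{5}$$
If $p$ is known, require the link to be $p$.
2. **Place.** For $z\in V$, let $U_z$ be the $4m$ vertices nearest to $z$ in $d'$. Let $\hat v$ maximize $\sum_{y\in U_z}Z_{vy}$ over $z$, and define $\hat w$ likewise. Break ties by index.
3. **Report.** Output $d'(\hat v,\hat w)$. If $p$ is unknown, divide by $\max_{V\times V}d'$.

The pairs of matrices $(d',P')$ arising from the allowed configurations form a subset of a Euclidean space. To make step 1 measurable, fix a countable dense subset and take its first member satisfying (5). Output zero if there is none. The search is exhaustive, and we claim no running-time bound.

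### 4.3 Deterministic stability

Consider two configurations on $V$, with metrics $d,d'$, links $p,q$, and link matrices $P,P'$. Put $R=20\kappa r$. A *companion* of a vertex $u$ is a vertex within distance $R$ of $u$ in both metrics. An *anchor* is a vertex with at least $2m$ companions.

**Theorem 4.1 (Stability).** *Let $\rho\le r\le ch$ and $\tau\le ch$. Suppose that $p=q$ or $\tau=0$, and that*

$$\|P-P'\|_{1,m}\le3\ell r,\qquad\|P-P'\|_{2J,k}\le3\ell\rho.\tag{6}$$

*Then the anchors are $r$-dense in both spaces. Moreover, there is $a\in[1/(2\kappa),2\kappa]$, equal to $1$ if $p=q$, such that all anchors $u,v$ satisfy*

$$|d(u,v)-a\,d'(u,v)|\le C\big(r+\rho\,d(u,v)/h\big).$$

The difficulty is that tube averages control $p(d)$, and a nonlinear link cannot be inverted after averaging. We handle this by splitting each ball of a $d'$-tube at the median of the function $d(u,\cdot)$. By the triangle inequality, every distance from the lower half of one ball to the upper half of another is at least the difference of the two medians. This bound holds for each pair, so the link can be applied before averaging. The medians then telescope along the tube.

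For an unknown link, we first apply this argument to one long pair, in both directions. That calibrates the two links against each other, on average over distances, accurately enough for every other pair.

### 4.4 The two-lane obstruction

Attach two slightly faster lanes along a geodesic, connected to it by short ramps. At regular intervals, close one of the lanes. If the closures are all in the same lane, the other lane is a long shortcut. If they alternate, no open stretch saves enough to pay for its ramps.

Even if every closure is visible, the observer must decide whether consecutive closures lie in the same lane. Below the tube scale, information about lane identity dies out between them.

## 5 RELATION TO PRIOR WORK

The model comes from Anonymous (2026) and Huang et al. (2026b). So do the internal-average argument in Lemma B.1 and the use of held-out edges to place a vertex. Huang et al. (2026b) prove the lower bound at scale $r_n$ on finite spaces. Appendix F.1 is a routine geodesic version of that obstruction. What is new here is the dependence on $h$ and $\tau$, in both directions, and the calibration of an unknown link at the same rate.

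Fefferman et al. (2025) treat unknown links by repeated bisection, a device also used for ordinal data by Le Gouic (2015). When observations are guaranteed only up to range $h$, their polynomial-time method has error $O(\varepsilon h^{-2}\log(1/\varepsilon))$ at local resolution $\varepsilon$, under an additional geometric assumption. For fixed $h$, Anonymous (2026) states the unknown-link bound $O(r\log(1/r))$. Theorem 3.1 removes this logarithm on geodesic spaces.

Arias-Castro et al. (2021, Theorem 3 of the arXiv version) analyze hop counts for Euclidean points. For the link in (4), their bound is $O(h+G^{-1/(3\alpha)}d(v,w))$, with a far cheaper estimator. Huang et al. (2026a) also average over sets other than balls. Their ring-shaped sets give faster rates on manifolds and rely on curvature bounds.

The seminorm is a variant of the cut norm of Frieze & Kannan (1999), and the fit is a minimum-distance estimator in the spirit of Yatracos (1985). A tube resembles the planted dense cycles of Mao et al. (2024). The lower bound uses the information-percolation method of Polyanskiy & Wu (2018) and Abbe & Boix (2018).

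## 6 OPEN QUESTIONS

1. Can the factor $\log^{3/2}n$ be removed from Theorem 3.2, perhaps by using many lanes?
2. On which spaces can the tube rate be reached in polynomial time?
3. The two-lane example has many cycles. What does a local link cost on metric trees?

## A PROBABILITY AND OCCUPANCY

In Appendices A–E, constants $C$ depend only on $\kappa$. The constant $c$ in $r,\tau\le ch$ is chosen last. Thus every term $Cr$ is as small a fraction of $h$ as needed, and $J\ge2\kappa$. Since $\ell r\le1$ and $\ell\rho J\le1$,

$$m\ge100\log n,\qquad k\ge100J\log n,\qquad m\le2Jk(\rho/r)^2.\tag{7}$$

Let $P_{uv}=p(d(u,v))$. Condition on $X$. For $|\theta|\le1$,

$$\mathbb Ee^{\theta\widetilde Z_{uv}}\le e^{\theta P_{uv}+\theta^2/2}\le1+\theta P_{uv}+3\theta^2,$$

and therefore $\mathbb Ee^{\theta(Z_{uv}-sP_{uv})}\le e^{3s\theta^2}$. For at most $M$ distinct pairs, fixed signs, and $0<\eta\le1$, Chernoff's bound gives

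$$\Pr\Big\{\sum\pm(Z_{uv}/s-P_{uv})>M\eta\ \Big|\ X\Big\}\le e^{-sM\eta^2/12}.\tag{8}$$

**Lemma A.1 (The truth fits).** *Fix $V$ of size $n-2$. With probability at least $1-3n^{-5}$, the true space, points, and link form a configuration on $V$, and*

$$\|Z/s-P\|_{1,m}\le\ell r,\qquad\|Z/s-P\|_{2J,k}\le\ell\rho.$$

*Proof.* Let $t\in\{r,\rho\}$, and take a maximal set of points at mutual distances greater than $t/2$. It has at most $1/\phi(t/4)$ members, and every $t$-ball contains the $t/2$-ball around one of them. By (2), $|V|\phi(r/4)\ge8m$ and $|V|\phi(\rho/4)\ge8k$. In particular, each net has at most $n$ members. By the binomial lower-tail bound, occupancy fails with probability at most $n(e^{-m}+e^{-k})\le n^{-5}$.

Now let $(K,b,\eta)$ be $(1,m,\ell r)$ or $(2J,k,\ell\rho)$. In both cases $K\le b$ and $sKb\eta^2\ge100\log n$. There are at most $n^{2Kb}2^{K^2}\le n^{3Kb}$ choices of sets and block signs in the seminorm. By (8) with $M=(Kb)^2$, each seminorm bound fails with probability at most $n^{(3-100/12)Kb}\le n^{-5}$. □

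## B ANCHORS AND LOCAL COMPARISON

Throughout Appendices B–D, fix two configurations satisfying (6), on spaces $\mathcal M$ and $\mathcal M'$. Extend $p|_{[0,h]}$ and $q|_{[0,h]}$ continuously to $\mathbb R$, with slope $-\ell$ outside $[0,h]$. Call the extensions $\bar p$ and $\bar q$, and put

$$f=\bar p^{-1}\circ\bar q.$$

This function is increasing and $\kappa$-bi-Lipschitz, and it is the identity if $p=q$. "By symmetry" will mean exchanging the configurations, which replaces $f$ by $f^{-1}$.

If $d'(u,v)\le t\le h$, $d(u,v)\ge y$, and $f(t)\le y\le h$, then monotonicity gives

$$P'_{uv}-P_{uv}\ge\bar p(f(t))-\bar p(y)\ge\ell\,(y-f(t)).\tag{9}$$

**Lemma B.1 (Anchors are dense).** *We have $|f(0)|\le5\kappa r$. Every set $U$ of $4m$ vertices in a $d'$-ball of radius $r$ contains an anchor $u$ with*

$$\frac1{|U|}\sum_{z\in U}g(d(u,z))\le10\kappa\ell r.\tag{10}$$

*Consequently, the anchors are $r$-dense in both spaces.*

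*Proof.* The off-diagonal average of a matrix over $U\times U$ is the expected average over a random pair of disjoint $m$-subsets of $U$. By (6), the off-diagonal average of $P$ is therefore at least

$$q(0)-2\kappa\ell r-3\ell r\ge q(0)-5\kappa\ell r.$$

It is also at most $p(0)$. By symmetry, $|p(0)-q(0)|\le5\kappa\ell r$, which bounds $f(0)$.

The average of $g(d(\cdot,\cdot))$ over $U\times U$ is now at most $10\kappa\ell r$, so some $u\in U$ satisfies (10). Since $g(t)\ge\ell\min\{t,h\}$, Markov's inequality puts at least half of $U$ within $d$-distance $R$ of $u$. All of $U$ is within $d'$-distance $2r$ of $u$. Hence $u$ is an anchor. Density follows from occupancy and symmetry. □

For an anchor $w$ and a vertex $z$ with $d'(w,z)\le h/2$, define the *excess*

$$E_w(z)=\big(\min\{d(w,z),h\}-f(d'(w,z))\big)_+.$$

**Lemma B.2 (Total excess).** *Every set $A$ of such vertices satisfies $\sum_{z\in A}E_w(z)\le Cr(|A|+m)$.*

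*Proof.* Split the vertices of $A$ with excess above $(\kappa+1)R$ into at most $|A|/m+1$ groups of size at most $m$. For a group $T$, choose a set $S$ of $m$ companions of $w$ disjoint from $T$. For $z\in T$, apply (9) to every pair in $S\times\{z\}$, with $t=d'(w,z)+R$ and $y=\min\{d(w,z),h\}-R$. By (6),

$$m\ell\sum_{z\in T}\big(E_w(z)-(\kappa+1)R\big)\le3\ell rm^2.$$

Sum over the groups and add the remaining vertices. □

**Lemma B.3 (Short distances).** *If $u,v$ are anchors and $\min\{d(u,v),d'(u,v)\}\le h/(4\kappa^2)$, then $|d(u,v)-f(d'(u,v))|\le Cr$.*

*Proof.* Suppose that $d'(u,v)\le h/(3\kappa)$. Apply Lemma B.2 to $2m$ companions of $v$. One of them, say $z$, has $E_u(z)\le Cr$. Since $f(d'(u,z))+Cr<h$, the truncation at $h$ is inactive. Hence $d(u,v)\le f(d'(u,v))+Cr$.

By symmetry, $d(u,v)\le h/(3\kappa)$ implies $d'(u,v)\le f^{-1}(d(u,v))+Cr$. If either distance is at most $h/(4\kappa^2)$, the corresponding inequality shows that the other is at most $h/(3\kappa)$. Both inequalities then apply. □

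## C THE TUBE INEQUALITY

Let $u,v$ be anchors with $D=d'(u,v)>h_0$. Along a chain or geodesic from $u$ to $v$ in $\mathcal M'$, greedily choose *stations* $x_0,\dots,x_N$ at positions $0=t_0<\dots<t_N\le D$, with

$$\sigma\le t_{i+1}-t_i\le2\sigma,\qquad D-t_N<\sigma.$$

If $\tau=0$, take $t_i=i\sigma$. Then $d'(x_i,x_{i'})=|t_i-t_{i'}|$ and $d'(x_i,v)=D-t_i$. Also $N\ge4J$ and $N/J\asymp D/h$.

**Lemma C.1 (Tube inequality).** *There are $\varepsilon_1,\dots,\varepsilon_J\ge0$ with $\sum_j\varepsilon_j\le CJ(N\rho+Jr)$ such that the following holds. For every $a>0$ and $1\le j\le J$, with $e_a(t)=f(t)-at$,*

$$j\,\big(d(u,v)-aD\big)\le\sum_{i=0}^{N-j}e_a(t_{i+j}-t_i)+2J\sup_{[0,h_0]}|e_a|+\varepsilon_j.\tag{11}$$

*Proof.* A *window* is a set of at most $2J$ consecutive indices. Its stations span a length of at most $0.4h_0$.

**Step 1: median splitting.** The $\rho$-balls around the stations are disjoint. Take $2k$ vertices from the $i$th ball and order them by $d(u,\cdot)$. Let $S_i$ be the lower half, $T_i$ the upper half, and $\psi_i$ a value separating the halves. For $z\in S_i$ and $z'\in T_{i'}$,

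$$d(z,z')\ge\psi_{i'}-\psi_i,\qquad d'(z,z')\le|t_{i'}-t_i|+2\rho.$$

Apply (9) on each block $S_i\times T_{i'}$ for which $\min\{\psi_{i'}-\psi_i,h\}\ge f(t_{i'}-t_i+2\rho)$. The second bound in (6) and the Lipschitz bound on $f$ give, for every window $I$,

$$\sum_{i<i'\text{ in }I}\big(\min\{\psi_{i'}-\psi_i,h\}-f(t_{i'}-t_i)\big)_+\le CJ^2\rho.\tag{12}$$

**Step 2: removing the truncation.** Choose an anchor $w_i$ with $d'(w_i,x_i)\le r$, and put $\chi_i=d(u,w_i)$. By Lemma B.3, $d(w_i,w_{i'})\le h/16$ for indices in a common window. Call $i$ *stray* if $|\psi_i-\chi_i|>h/4$.

If $i$ is stray, then all vertices of $S_i$ or all vertices of $T_i$ are at $d$-distance more than $h/4$ from $w_i$. Fix one anchor $w=w_{i_0}$ of the window. Each of those $k$ vertices $z$ has $d(w,z)>3h/16$ and $f(d'(w,z))\le h/16$, so $E_w(z)\ge h/8$.

If the window has $b$ stray indices, Lemma B.2 gives $bkh/8\le Cr(bk+m)$. By (7),

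$$b\le\frac{Crm}{hk}\le\frac{CJ\rho}h.$$

Put $y_i=\chi_i$ for stray $i$, and $y_i=\psi_i$ otherwise. Then $|y_{i'}-y_i|\le h$ within a window. In the sum of $(y_{i'}-y_i-f(t_{i'}-t_i))_+$ over pairs $i<i'$ in a window, the pairs with a stray index contribute at most $2Jb\cdot2h\le CJ^2\rho$. The other pairs are controlled by (12). All pairs with $i'-i\le J$ are covered by $O(N/J)$ windows, so

$$\sum_{j=1}^J\sum_{i=0}^{N-j}\big(y_{i+j}-y_i-f(t_{i+j}-t_i)\big)_+\le CNJ\rho.\tag{13}$$

**Step 3: the endpoints.** We claim that

$$\sum_{i<J}\big(y_i-f(t_i)\big)_++\sum_{i>N-J}\big(d(u,v)-y_i-f(D-t_i)\big)_+\le CJr.\tag{14}$$

A stray index contributes at most $Cr$, by Lemma B.3 applied to $(u,w_i)$ or $(w_i,v)$.

For a non-stray $i<J$, we have $\psi_i\le\chi_i+h/4\le h$. Thus every $z\in T_i$ has $E_u(z)\ge\psi_i-f(t_i+\rho)$.

For a non-stray $i>N-J$, we have $d(u,v)-\psi_i\le d(w_i,v)+h/4\le h$. Every $z\in S_i$ satisfies $d(z,v)\ge d(u,v)-\psi_i$, so $E_v(z)\ge d(u,v)-\psi_i-f(D-t_i+\rho)$.

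Apply Lemma B.2 to these at most $Jk$ vertices at each end. Dividing by $k$ and using $m\le2Jk$ proves (14).

**Step 4: telescoping.** For each $j\le J$,

$$j\,d(u,v)=\sum_{i<j}y_i+\sum_{i=0}^{N-j}(y_{i+j}-y_i)+\sum_{i>N-j}\big(d(u,v)-y_i\big).$$

Bound the three kinds of summand by $f(t_i)$, $f(t_{i+j}-t_i)$, and $f(D-t_i)$, plus the corresponding positive parts in (13)–(14). Let $\varepsilon_j$ be the sum of those positive parts. Then $\sum_j\varepsilon_j\le CJ(N\rho+Jr)$.

Finally, write $f(t)=at+e_a(t)$. The linear terms sum to $ajD$, by the same identity with $t_i$ and $D$ in place of $y_i$ and $d(u,v)$. There are $2j$ endpoint terms, which gives (11). □

## D LINK CALIBRATION AND PROOF OF THEOREM 4.1

Density of the anchors is Lemma B.1.

### D.1 Equal links

Here $e_1=0$. If $D=d'(u,v)>h_0$, summing (11) over $j\le J$ gives

$$d(u,v)-D\le C(r+\rho N/J)\le C(r+\rho D/h).$$

If $D\le h_0$, Lemma B.3 gives the same bound. Use this inequality when $D\le d(u,v)$, and its symmetric version otherwise. This proves the theorem with $a=1$.

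### D.2 Different links on geodesic spaces

Now $\sigma=3\rho$ and $t_i=i\sigma$. Write $e'_a(t)=f^{-1}(t)-t/a$ for the symmetric counterpart of $e_a$, and let $\Delta=\operatorname{diam}\mathcal M$.

**Step 1: calibration at scale $r$.** Let $t,t'\ge0$ with $t+t'\le h/(8\kappa^2)$. Take a geodesic of length $t+t'$ in $\mathcal M'$, and choose anchors within $r$ of its points at positions $0$, $t$, and $t+t'$. Lemma B.3 and the triangle inequality for $d$ give

$$f(t+t')\le f(t)+f(t')+Cr.$$

By symmetry, the same holds for $f^{-1}$.

Put $F=f-f(0)$ and $h_1=h/(8\kappa^3)$. For $t+t'\le h_1$, apply the inequality for $f^{-1}$ to the arguments $F(t)$ and $F(t')$. It gives $f^{-1}(F(t)+F(t'))\le t+t'+Cr$. Together with the inequality for $f$, this yields

$$|F(t+t')-F(t)-F(t')|\le Cr.$$

We use the doubling argument of Hyers (1941). Let $a_0=F(h_1)/h_1\in[1/\kappa,\kappa]$, $G(t)=F(t)-a_0t$, and $M=\max_{[0,h_1]}|G|$. Since $|G(t)+G(h_1-t)|\le Cr$, some $t\le h_1/2$ has $|G(t)|\ge M-Cr$. Then $M\ge|G(2t)|\ge2M-3Cr$, so $M\le3Cr$.

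Thus $|e_{a_0}|\le Cr$ on $[0,h_1]$. Since $\kappa h_0\le h_1$, inverting $f$ also gives $|e'_{a_0}|\le Cr$ on $[0,h_0]$.

**Step 2: choosing the dilation.** Take anchors $u_0,v_0$ with $d(u_0,v_0)\ge\Delta-2r$. By Lemma B.3, their distance exceeds $h_0$ in both metrics. Put

$$a=d(u_0,v_0)/d'(u_0,v_0).$$

Summing (11) with slope $a_0$ over $j\le J$ gives $a\le a_0+Cr/h$. By symmetry, $1/a\le1/a_0+Cr/h$. Hence $|a-a_0|\le Cr/h$. It follows that $a\in[1/(2\kappa),2\kappa]$ and

$$|e_a|,\ |e'_a|\le Cr\quad\text{on }[0,h_0].\tag{15}$$

**Step 3: finer calibration on average.** Put $\bar\rho=\rho+rh/\Delta$, and write $x_-=\max\{-x,0\}$. For the pair $(u_0,v_0)$ and the slope $a$, the left side of (11) vanishes. The sum on the right is $(N+1-j)e_a(j\sigma)$, where $N+1-j\ge N/2$ and $N\asymp J\Delta/h$. Using (15) and symmetry, we obtain

$$\sum_{j\le J}e_a(j\sigma)_-\le CJ\bar\rho,\qquad\sum_{j\le J}e'_a(j\sigma)_-\le CJ\bar\rho.$$

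Each of these controls the positive part of the other function. Indeed, since $f$ is increasing and $\kappa$-Lipschitz,

$$e_a(t)_+\le\kappa\big(t-f^{-1}(at)\big)_+=\kappa\,e'_a(at)_-.$$

Let $J_1=\lfloor J/(2\kappa)\rfloor$. For $j\le J_1$, we have $\lceil aj\rceil\le J$ and

$$e_a(j\sigma)_+\le\kappa\,e'_a(\lceil aj\rceil\sigma)_-+C\rho.$$

The map $j\mapsto\lceil aj\rceil$ takes each value at most $2\kappa+1$ times. Therefore

$$\sum_{j\le J_1}e_a(j\sigma)_+\le CJ\bar\rho,\tag{16}$$

and by symmetry the same holds for $e'_a$.

**Step 4: arbitrary anchors.** If $D=d'(u,v)>h_0$, sum (11) over $j\le J_1$. By (15)–(16),

$$d(u,v)-aD\le C(r+\bar\rho N/J)\le C(r+\bar\rho D/h).$$

If $D\le h_0$, this follows from Lemma B.3 and (15). Use this inequality when $aD\le d(u,v)$, and its symmetric version otherwise. We get

$$|d(u,v)-aD|\le C\big(r+\bar\rho\,d(u,v)/h\big).$$

Since $d(u,v)\le\Delta$, we have $\bar\rho\,d(u,v)/h\le\rho\,d(u,v)/h+r$. □

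## E PLACEMENT AND PROOF OF THEOREM 3.1

Fix $v\ne w$. On the event of Lemma A.1, the true configuration satisfies (5) with room to spare. Hence the fitting step succeeds, and the true and fitted configurations satisfy (6).

Condition on $X$ and on the observations inside $V$. This fixes the sets $U_z$. By (8), except with probability $n^{-5}$, the averages of $Z_{vy}/s$ and $Z_{wy}/s$ over $y\in U_z$ are within $\ell r$ of their means for all $z$.

Let $u_z\in U_z$ be the anchor supplied by Lemma B.1, so that $d'(z,u_z)\le r$. Choose an anchor $z$ with $d(v,z)\le r$. Lemma B.3 gives $d(v,u_z)\le Cr$. Condition (1) implies

$$g(t+t')\le3\kappa g(t)+\kappa\ell t'\qquad(t\ge0,\ 0\le t'\le h/2).$$

Together with (10), this shows that $g(d(v,\cdot))$ has average at most $C\ell r$ over $U_z$. By the choice of $\hat v$, the same holds over $U_{\hat v}$.

Add (10) for $U_{\hat v}$. Some $y\in U_{\hat v}$ then satisfies

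$$g(d(v,y))+g(d(u_{\hat v},y))\le C\ell r.$$

Hence $d(v,u_{\hat v})\le Cr$, while $d'(\hat v,u_{\hat v})\le r$. The same argument applies to $w$. Theorem 4.1 for the anchors $u_{\hat v},u_{\hat w}$ gives

$$|a\,d'(\hat v,\hat w)-d(v,w)|\le C\big(r+\rho\,d(v,w)/h\big).$$

For a known link, $a=1$ and this is the claim. For an unknown link, Theorem 4.1 and density of the anchors also give

$$a\max_{V\times V}d'=\Delta\big(1+O(r/\Delta+\rho/h)\big).$$

Normalizing therefore adds an error of at most $C(r+\rho\,d(v,w)/h)$. A union bound over the pairs $\{v,w\}$ completes the proof. □

## F LOWER BOUNDS AND PROOF OF THEOREM 3.2

Constants now depend on $\alpha$ and $\beta$. The symbols $r,\rho,\sigma,N$ are defined afresh. Write $\mathcal L$ for the loss in Theorem 3.2.

Fix a *host*: a compact geodesic probability space $(\mathcal M_0,d_0,\mu_0)$ of diameter one, with $\mu_0(B(x,t))\ge t^\alpha$ for $t\le1$. The unit interval is always a valid choice. Let $\gamma:[0,1]\to\mathcal M_0$ be a unit-speed minimizing geodesic. Since $r_n\le ch$ and $\ell h\le2$,

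$$nr_n^\alpha=\frac{\log n}{s\ell^2r_n^2}\ge\frac{\log n}{4c^2}.\tag{17}$$

We prove the two terms of the lower bound separately.

### F.1 The endpoint term

Put $r=c_0r_n$, where $c_0\le1$ and $8\beta c_0^{\alpha+2}\le1/8$. At one host point, attach $\lceil r^{-\alpha}\rceil$ pairs of twin segments of length $r$. Give the host the measure $\mu_0/2$, and spread the remaining mass uniformly over the segments. Each segment has mass in $[r^\alpha/8,r^\alpha/4]$.

A ball centered in the host has mass at least $t^\alpha/2$. A ball centered on a segment has mass at least $r^{\alpha-1}t/16$ if $t<2r$, and contains a host ball of radius $t/2$ otherwise. The space is geodesic, so it belongs to $\mathfrak M(\alpha,\tau)$.

Draw an independent sample $X$ from this space. Let $I$ index the points in the outer halves of the segments. Choose $\mathsf j$ uniformly from $I$, if $I$ is nonempty, and move $X_{\mathsf j}$ to the same position on the twin segment. The modified sample has the same law as $X$. Generate $Z$ from the modified sample, and reveal $X$ to the observer.

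For $c$ small, (17) shows that the following hold with probability $1-o(1)$:

- $|I|\ge n/8$;
- each segment has at most $nr^\alpha$ sample points, and its outer half has at least three;
- two sampled host points are at distance at least $1/2$.

Condition on such an $X$. Moving one point changes only its distances to points on the same pair of segments, and these distances are at most $2r\le h$. By (3), the KL divergence of the resulting observation law from the unmodified one is at most

$$2nr^\alpha\cdot4\beta s\ell^2r^2\le\tfrac18\log n.$$

By Fano's inequality, every guess of $\mathsf j$ fails with probability at least $7/8-o(1)$.

The distance matrices for two choices $j\ne j'$ differ by at least $r$. To see this, compare the distances from vertex $j$ to a third vertex in the outer half containing $X_j$. If $\mathcal L<r/100$, then rescaling $\widehat d$ to be exact on the known host pair gives uniform error below $r/2$, which identifies $\mathsf j$. Hence $\mathcal L\ge r/100$ with probability at least $7/8-o(1)$.

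### F.2 Comparison with erasures

The next lemma is a case of the comparison theorem of Polyanskiy & Wu (2018). We include a proof.

**Lemma F.1.** *Let $\Theta$, $W$, and finitely many bits $A_e$ have any joint law. Given these variables, let the $Z_e$ be independent with laws $Q_{e,A_e}$, where $\mathrm{Hel}^2(Q_{e,0},Q_{e,1})\le\eta\le1$. Independently for each $e$, let $Z_e^*$ equal $A_e$ with probability $\eta$, and an erasure symbol otherwise. Then $I(\Theta;W,Z)\le I(\Theta;W,Z^*)$.*

*Proof.* Fix $e$, with densities $q_0,q_1$, and put $q_x=(1-x)q_0+xq_1$. By Cauchy–Schwarz, $q_x\ge x(1-x)(\sqrt{q_0}+\sqrt{q_1})^2$. For $x,x_0\in(0,1)$,

$$\frac{\partial^2}{\partial x^2}D_{\rm KL}(q_x\|q_{x_0})=\int\frac{(q_1-q_0)^2}{q_x}\le\frac\eta{x(1-x)}.$$

Integrating twice from $x_0$ gives $D_{\rm KL}(q_x\|q_{x_0})\le\eta D_{\rm KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x_0))$.

Let $W'$ consist of $W$ and all the other observations, each of either type. Average the last inequality with $x=\Pr(A_e=1\mid\Theta,W')$ and $x_0=\Pr(A_e=1\mid W')$. This gives

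$$I(\Theta;Z_e\mid W')\le\eta I(\Theta;A_e\mid W')=I(\Theta;Z_e^*\mid W').$$

Now replace the observations one at a time. □

### F.3 The two-lane spaces

Choose $c_1\le1$ with $90\beta c_1^2\le1/2$, and set

$$\rho=\frac{c_1\rho_n}{\sqrt{\log n}},\qquad\sigma=\max\{\rho,\tau\},\qquad L=\lceil2\log_2n\rceil,\qquad N=\Big\lfloor\frac1{2\sigma}\Big\rfloor.$$

Let $H$ be the least multiple of $\sigma$ that is at least $20Lh$, and put

$$\epsilon=\frac\rho H\asymp\frac{\rho_n}{h\log^{3/2}n}.$$

We may assume that $\epsilon\ge C_1r_n$ for a large constant $C_1$, since otherwise Appendix F.1 proves the theorem. Then $\sigma\le H\le1/C_1$. Also $\epsilon\le1/2$ and $\sigma\le h$.

**Construction.** Fix $\Theta\in\{\pm1\}$. For $0\le j\le N$, attach two *ramps* of length $\rho$ at $\gamma(j\sigma)$, with tops $z_j^+$ and $z_j^-$. For $j<N$, join $z_j^\pm$ to $z_{j+1}^\pm$ by *lane edges* of length $(1-\epsilon)\sigma$. Whenever $j\sigma=iH$ for an integer $i\ge0$, keep only the edge with sign $\omega_i=\Theta^i$, and call it *bridge $i$*. Use the path metric.

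If $\tau<\rho$, keep the whole space, and give the added edges density $\rho^{\alpha-1}/6$ with respect to length.

If $\tau\ge\rho$, keep only the host and the tops, with the induced metric, and give each top mass $\rho^\alpha/6$. This space is $\tau$-geodesic, because every deleted edge has length at most $\tau$.

In either case the added mass is at most $1/2$. Assign the rest to the host in proportion to $\mu_0$.

**Lower mass.** Every point is within $2\rho$ of the host. A ball of radius $t\ge4\rho$, or any ball centered in the host, has mass at least $(t/2)^\alpha/2$. Any other ball contains an atom of mass $\rho^\alpha/6$ or an edge segment of length $t/8$. Its mass is then at least $4^{-\alpha}t^\alpha/12$. Host distances lie between $(1-\epsilon)d_0$ and $d_0$, so the diameter is in $[1/2,2]$. Both spaces belong to $\mathfrak M(\alpha,\tau)$.

**Separation.** If $\Theta=-1$, an unbroken stretch of lane spans a host length $x\le2H$. An excursion along it costs at least $2\rho+(1-\epsilon)x\ge x$. Host distances are therefore unchanged.

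If $\Theta=+1$, the positive lane is unbroken, and

$$d(\gamma(0),\gamma(\tfrac12))\le\tfrac12-\epsilon N\sigma+2\rho\le\tfrac12-\tfrac\epsilon4.$$

In both spaces $d(\gamma(\frac12),\gamma(1))=\frac12$, because every ramp starts at host distance at least $\frac12$ from $\gamma(1)$. The ratio of these two distances is therefore $1$ when $\Theta=-1$, and at most $1-\epsilon/2$ when $\Theta=+1$.

### F.4 The lanes cannot be followed

Let $\Theta$ be uniform. Write $X_v=(Y_v,\xi_v)$, where $Y_v$ records the position with the lane forgotten and $\xi_v$ is an independent uniform sign. The sign is irrelevant on the host and in the interior of a bridge. Call all other positions *doubled*. The variables $Y$, $\xi$, and $\Theta$ are independent.

Define $\chi=(1-\epsilon)d_0(\gamma(0),\cdot)$ on the host. Extend it to be constant on ramps and linear on lane edges. It is 1-Lipschitz and depends only on $Y$. Put $b_i=(1-\epsilon)iH$, so that bridge $i$ lies in $\{b_i\le\chi\le b_i+h\}$.

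Say that $v$ is *exposed by bridge $i$* if $|\chi(Y_v)-b_i|\le5h$. Distinct exposure zones are at least $H/2-10h\ge2Lh$ apart. Reveal $Y$, and reveal the collection $W$ of signs $\omega_i\xi_v$ for all $v$ exposed by each bridge $i$.

By (3), the law of $Z_{uv}$ depends only on $\min\{d(u,v),2h\}$. There are three cases for a pair $u<v$.

1. If $|\chi(Y_u)-\chi(Y_v)|\ge2h$, the law is $Q_{2h}$.
2. Otherwise, suppose that $|\chi(Y_u)-b_i|\le3h$ for some bridge $i$. Then both vertices are exposed by it, and paths shorter than $2h$ from $X_u$ meet no other bridge. Exchanging the lanes when $\omega_i=-1$ shows that the law is determined by $Y$ and $W$.
3. In the remaining case, such paths meet no bridge. By lane symmetry, the law depends only on $Y$ and $\xi_u\xi_v$. It depends on the signs only if both positions are doubled, and we then call the pair *active*.

The two copies of a doubled position are within $3\rho$ of each other, without using a bridge. Hence the two possible laws of an active pair have squared Hellinger distance at most $\eta=9\beta s\ell^2\rho^2\le1$.

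The inactive observations can be simulated from $(Y,W)$. Apply Lemma F.1, conditionally on $Y$, to the active ones. In the resulting experiment, each active pair is *open* with probability $\eta$, and an open pair reveals $\xi_u\xi_v$.

Condition on $Y$ and on the open graph, which are independent of $\Theta$. Suppose that no open component contains vertices exposed by different bridges. In every component that meets the zone of bridge $i$, multiply all signs by $\omega_i$. The new signs $\xi'$ are uniform and independent of $\Theta$. All revealed quantities have the form $\xi'_v$ or $\xi'_u\xi'_v$, so they carry no information about $\Theta$. A component that meets two zones contains an open self-avoiding path with $L$ edges. Therefore

$$I(\Theta;Y,Z)\le\log2\cdot\Pr\{\text{there is an open self-avoiding path with }L\text{ edges}\}.$$

The doubled positions with $\chi$ in a given interval of length $4h$ have mass at most $\nu=10\rho^\alpha h/\sigma$. Using $\lambda h\rho_n^{\alpha+2}=\max\{\rho_n,\tau\}$ and $\alpha\ge1$,

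$$n\nu\eta=90\beta s\ell^2n\rho^{\alpha+2}h/\sigma\le90\beta(\rho/\rho_n)^{\alpha+1}\log n\le\tfrac12.$$

The expected number of such paths is at most $n(n\nu\eta)^L\le1/n$. Thus $I(\Theta;Y,Z)\le1/n$. By Pinsker's inequality, every guess of $\Theta$ from $(Y,Z)$ fails with probability at least $1/2-o(1)$.

By (17), with probability $1-o(1)$ there are sampled host points $v_0,v_1,v_2$ within $r_n$ of $\gamma(0),\gamma(\frac12),\gamma(1)$. They can be selected from $Y$. The ratio $\widehat d(v_0,v_1)/\widehat d(v_1,v_2)$ is unaffected by dilation. If $\mathcal L<c_2\epsilon$, it is within $O(c_2\epsilon+r_n)$ of the ratio computed in Appendix F.3. For $c_2$ small and $C_1$ large, comparing it with $1-\epsilon/4$ then determines $\Theta$.

Hence, on one of the two spaces, $\mathcal L\ge c_2\epsilon$ with probability at least $1/2-o(1)$. Together with Appendix F.1, this proves Theorem 3.2. □
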